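# FENet under Spikes: Exact Width–Detection Exponents for One-Hidden-Layer Change-Point Networks in Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

A change-point detector for monitoring data has to ignore spikes while reacting to persistent shifts. The Functional Embedding Neural Network (FENet) of Xu et al. [2026] was designed for such data, and its theory concerns ReLU networks with one hidden layer. We determine how far this architecture can be improved by widening it. We consider $T$ curves with at most $K\ge2$ mean changes and IID Gaussian noise of rank at least two. The curves also carry IID spikes of unknown law, each present with probability at most $\varepsilon\in(0,1/2)$. For every $\kappa>0$, the smallest signal energy detectable with $T^\kappa$ hidden nodes and unrestricted weights is $T^{\beta^*(\kappa)+o(1)}$, where

$$\beta^*(\kappa)=\max_{j=0,2,4,\dots}\frac{j+2-\kappa}{j^2+j+2}.$$

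The exponent is $1/2$ at the original width $T-1$ and is positive at every polynomial width. By contrast, the minimax energy is of order $\log T$. It is attained by two hidden layers of polynomial width, and by one hidden layer of linear width when there are no spikes. We also give an explicit data distribution, with very large spikes, on which two hidden layers are consistent while no one-hidden-layer FENet of polynomial width asymptotically beats a constant classifier.

## 1 Introduction

The daily traffic profiles of a server depart from their usual pattern in two ways. A recording error or a burst of requests distorts a single profile, possibly by a very large amount. A change of operating regime shifts many consecutive profiles, possibly by a small amount. Xu et al. [2026] introduced FENet to detect departures of the second kind in the presence of the first. In their annotated data, single-day anomalies do not count as changes, and some regimes begin and end inside the observation period. We ask how large a network this task requires.

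Statistically, this is a robust testing problem for functional time series. Classical procedures use principal components [Berkes et al., 2009] or the functional CUSUM (FCUSUM) statistic [Aue et al., 2018], and Wegner and Wendler [2024] developed a robust test based on spatial signs. The detection limits for unrestricted tests are well understood. Liu et al. [2021] found the rates for one change in a Gaussian mean vector. A shifted interval at an unknown position requires energy of order $\log T$ [Arias-Castro et al., 2005], and rank-based scans retain nearly optimal power without knowledge of the noise law [Arias-Castro et al., 2018].

For neural detectors, the theory we know of proceeds by representing a classical statistic. Li et al. [2024] showed that one hidden layer represents the CUSUM test, and that $O(\log T)$ nodes suffice for one change. They also observed that additional truncation layers help under heavy-tailed noise. Xu et al. [2026] represented FCUSUM with $T-1$ nodes acting on an embedding of the Gram matrix, and bounded the risk of the trained network by the risk of FCUSUM plus an estimation term. These results do not say how good the best network in the class is.

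Two other lines of work are close to ours. Depth separations such as those of Eldan and Shamir [2016], Safran et al. [2024] and Safran [2026] show that particular functions are hard to approximate in $L_2$ with too few layers. They do not yield detection rates, because a test is free to threshold any score. Diakonikolas et al. [2025] proved lower bounds for arbitrary thresholded polynomials of bounded degree in non-Gaussian component analysis. In our problem the resource is the number of nodes, and the score is not a polynomial.

Our contributions, all under Assumption 1 below, are as follows.

1. We prove a lower bound on the energy detectable by one-hidden-layer FENets of any polynomial width. It places no restriction on weights or margins and holds at constant error probability.

2. We construct networks that match the exponent of this bound at every polynomial width. We also show that a second hidden layer restores the minimax rate.

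3. We show that one hidden layer can fail even for a single known data distribution, so that no amount of training data repairs it.

Section 2 describes the model, the statistic behind our construction, and the network class. Section 3 states the results and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Methodology

Let $\mathbb H=L_2([0,1])$, $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $T$, the network, the means or the spike law.

### 2.1 Functional Time Series with Change Points and Spikes

We observe

$$X_t=\mu_t+Z_t+\zeta_t\in\mathbb H,\qquad t\in[T],\tag{1}$$

where $\mu_t$ is the mean, $Z_t$ is regular noise and $\zeta_t$ is a spike. A change point is an index $t$ with $\mu_t\ne\mu_{t+1}$. We measure the signal by its energy

$$\mathcal E(\mu)=\frac1T\sum_{t<u}\min\{1,\|\mu_t-\mu_u\|^2\}.$$

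A shift $\delta$ lasting $\ell$ days has energy $\ell(1-\ell/T)\min\{1,\|\delta\|^2\}$. The truncation is needed because a very large shift on a single day looks like a spike. The risk of a test $h$ at energy $\rho$ is

$$\mathcal R(h,\rho)=\sup_{\mathcal E(\mu)=0}\mathbb P(h=1)+\sup_{\mathcal E(\mu)\ge\rho}\mathbb P(h=0),$$

where both suprema range over the means and spike laws allowed by Assumption 1.

### 2.2 Kernel Scan Statistic

Let $\Phi$ be a feature map with $\langle\Phi(x),\Phi(x')\rangle=e^{-\|x-x'\|^2}$, as in kernel two-sample testing [Gretton et al., 2012]. Cut the series into $K+1$ consecutive *chunks* of length $T'=\lfloor T/(K+1)\rfloor$, discarding at most $K$ days. For a pair of distinct chunks, let $X_{t,0}$ and $X_{t,1}$ be their $t$th curves, and put

$$W_t=\Phi(X_{t,0})-\Phi(X_{t,1}),\qquad t\in[T'].$$

Take an even $k\ge2$ and a power of two $\ell$ with $k\ell\le T'$. Cut $[T']$ into $L=\lfloor T'/(k\ell)\rfloor$ consecutive blocks of length $k\ell$, discarding the remainder. For a block $J$ and $i\in[k]$, let $J_i$ consist of the $\ell$ indices in $J$ congruent to $i$ modulo $k$. Define

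$$V_{J,i}=\ell^{-1/2}\sum_{t\in J_i}W_t,\qquad G=\sum_J\prod_{i=1}^{k/2}\langle V_{J,2i-1},V_{J,2i}\rangle .\tag{2}$$

This statistic replaces the maximum over blocks by a sum of terms of order $k$. Expanding the products gives

$$G=L\ell^{k/2}\operatorname*{ave}_{\mathbf t}\sum_{\mathbf u\in\{0,1\}^k}(-1)^{u_1+\dots+u_k}e^{-q_{\mathbf t,\mathbf u}},\qquad q_{\mathbf t,\mathbf u}=\sum_{i=1}^{k/2}\|X_{t_{2i-1},u_{2i-1}}-X_{t_{2i},u_{2i}}\|^2,\tag{3}$$

where the average is over the $L\ell^k$ tuples $\mathbf t\in\bigcup_J J_1\times\dots\times J_k$.

### 2.3 Functional Embedding Neural Network (FENet)

Let $S=(\langle X_t,X_u\rangle)_{t,u}$ be the Gram matrix, and let $\mathbf v_t\in\mathbb R^T$ have entries $T^{-1}(\mathbb I\{u\le t\}-t/T)$, $u\in[T]$. FENet takes as input $\tilde{\mathbf x}=(S\mathbf v_1,\dots,S\mathbf v_{T-1})$. The class $\mathcal H_{1,n}$ consists of the tests

$$h=\mathbb I\Big\{\sum_{i=1}^n c_i(\mathbf w_i^\top\tilde{\mathbf x}+b_i)_+>\lambda\Big\}\tag{4}$$

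with arbitrary real parameters. The class $\mathcal H_{2,(n_1,n_2)}$ is defined in the same way, with two hidden ReLU layers of widths at most $n_1$ and $n_2$. The depthwise convolutional class of Xu et al. [2026, Theorem 5] is contained in $\mathcal H_{1,T-1}$.

The next lemma connects (3) with (4).

**Lemma 1** *[i] Every linear function of $\tilde{\mathbf x}$ has the form $\operatorname{tr}(AS)$ with $A$ symmetric. If $\sum_t a_t=0$, then $\|\sum_t a_tX_t\|^2$ is a linear function of $\tilde{\mathbf x}$.*

*[ii] Let $\mathcal T_N=\{\log(N/i):i\in[N]\}$. For all $x\ge0$,*

$$\Big|e^{-x}-\frac1N\sum_{\tau\in\mathcal T_N}(\tau-x)_+\Big|\le\frac{1+\log N}N .$$

Thus $G$ is close to a multiple of an average of hidden nodes. Our networks keep a subsample of these nodes, in the manner of an incomplete U-statistic [Blom, 1976].

## 3 Asymptotic Properties

**Assumption 1** *[i] The $Z_t$ are IID centred Gaussian, with covariance operator $\Sigma$ of rank at least two and trace at most one. [ii] The $\zeta_t$ are IID and independent of $(Z_t)$, and $\mathbb P(\zeta_t\ne0)\le\varepsilon$, where $0<\varepsilon<1/2$. Their law is otherwise arbitrary and may depend on $T$. [iii] There are at most $K$ change points, where $K\ge2$. The quantities $\Sigma,\varepsilon,K$ are fixed as $T\to\infty$.*

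Our main result identifies the critical energy at every polynomial width.

**Theorem 1** *Under Assumption 1, let $\log n/\log T\to\kappa\in(0,\infty)$, and define*

$$\beta^*(\kappa)=\max_{j=0,2,4,\dots}\frac{j+2-\kappa}{j^2+j+2}.$$

*[i] If $0<\beta<\beta^*(\kappa)$, then $\displaystyle\liminf_{T\to\infty}\inf_{h\in\mathcal H_{1,n}}\mathcal R(h,T^\beta)\ge1/2$.*

*[ii] If $\beta^*(\kappa)<\beta<1$, then $\displaystyle\inf_{h\in\mathcal H_{1,n}}\mathcal R(h,T^\beta)\to0$, and the networks achieving this do not depend on $\Sigma$.*

The function $\beta^*$ is convex and piecewise linear. Some values are listed below.

| Width | $T-1$ | $T^{4/3}$ | $T^2$ | $T^3$ | $T^4$ | $T^\kappa$, $\kappa\to\infty$ |
|---|---|---|---|---|---|---|
| $\beta^*$ | $1/2$ | $1/3$ | $1/4$ | $3/22$ | $1/11$ | $\sim1/(4\kappa)$ |

In particular, both classes analysed by Xu et al. [2026] need energy at least $T^{1/2-o(1)}$, however small $\varepsilon$ is.

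**Remark 1** *The formula comes from a balance. A shift of energy $\rho$ on one block contributes about $\rho^{k/2}$ to $G$. The null fluctuation is $\sqrt L$, and keeping only $n$ nodes adds an error of about $L\ell^{k/2}/\sqrt n$. Choosing the best $k$ against the worst $\ell$ gives $\beta^*(\kappa)$. Part [i] shows that no other use of the nodes does better.*

The next theorem shows that the polynomial loss needs both the spikes and the restriction to one hidden layer. Parts [ii] and [iii] are standard scan arguments, included for comparison.

**Theorem 2** *Under Assumption 1, there are constants $c,C$ such that the following hold.*

*[i] Some $h\in\mathcal H_{2,(T^3,CT)}$ has $\mathcal R(h,C\log T)\to0$.*

*[ii] If there are no spikes, some $h\in\mathcal H_{1,\lceil CT\rceil}$ has $\mathcal R(h,C\log T)\to0$.*

*[iii] Every test has $\mathcal R(h,c\log T)\ge1-o(1)$, even if there are no spikes.*

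In Theorem 1[i], the unfavourable spike amplitude depends on the network. We now fix the distribution first, as in supervised learning. Let $\phi,\psi$ be orthonormal eigenfunctions of $\Sigma$ with eigenvalues $\lambda_1,\lambda_2>0$. Given parameters $(\ell,\nu,M)$, take

$$\zeta_t=M\eta_t\psi,\qquad \eta_t=\xi_t\,\mathbb I\{t\in R\},\tag{5}$$

where the $\xi_t$ are IID $N(0,1)$ and, independently, $R$ contains each day independently with probability $\varepsilon$. This noise is centred and IID, and has moments of all orders.

Let $\mathbb P_0$ be the law of the data when $\mu\equiv0$. Let $\mathbb P_1$ be their law when $\mu_t=\pm\sqrt{\lambda_1}\,\nu\,\mathbb I\{t\in J\}\phi$. Here the sign is uniform and, independently, $J$ is uniform among the first $\lfloor T/\ell\rfloor$ disjoint consecutive blocks of length $\ell$.

**Theorem 3** *Under Assumption 1, fix $\kappa>0$, and let $n\le T^\kappa$, $\ell=\lceil\sqrt T\rceil$, $\nu=\ell^{-1/2}\log T$ and $M\ge T^{2\kappa+3}$. Let the label $Y\in\{0,1\}$ have $\mathbb P(Y=1)=2/3$, and let the data have law $\mathbb P_Y$. Then*

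$$\inf_{h\in\mathcal H_{1,n}}\mathbb P(h\ne Y)\to\frac13,$$

*which is the error of the constant classifier $h\equiv1$. The network of Theorem 2[i] has error tending to zero.*

The choice $M=T^{\log T}$ covers all polynomial widths at once. Consequently, the FCUSUM term in the generalization bounds of Xu et al. [2026, Theorems 2 and 6] cannot be replaced by the Bayes error plus a term that vanishes uniformly over IID noise laws. This remains true after any polynomial widening.

## 4 Conclusion and Discussion

We have determined, up to a factor $T^{o(1)}$, the energy that a one-hidden-layer FENet of any polynomial width can detect in the presence of spikes. A hidden layer can limit the influence of spikes, or it can take a maximum over candidate intervals. Doing both in the same layer has a polynomial cost, which a second layer removes.

Several questions remain. Our lower bound uses regimes that begin and end within the series, so it does not cover $K=1$. Independent spikes can fall on adjacent days, so model (1) idealizes the annotation rule of Xu et al. [2026]. The exact exponent is proved for an unknown spike law, and a known law may have a different one. Finally, our upper bounds are existence results for independent noise, and do not address training or serial dependence.

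## A Additional Theoretical Results and Proofs

### A.1 Additional Theoretical Results

The first three lemmas serve the upper bounds and hold under Assumption 1.

**Lemma 2** *[i] If $\mathcal E(\mu)\ge4K$, there are a pair of chunks and an interval $I\subset[T']$ on which both chunks have constant means, whose difference $\delta$ satisfies $|I|\min\{1,\|\delta\|^2\}\ge c\,\mathcal E(\mu)$.*

*[ii] $\|\mathbb E\Phi(X_t)-\mathbb E\Phi(X_u)\|^2\ge c\min\{1,\|\mu_t-\mu_u\|^2\}$ for all $t,u$.*

**Lemma 3** *Fix $k$. For $G$ in (2), put $\Lambda=\sum_J\|\mathbb EV_{J,1}\|^k$. Then $\mathbb E(G-\Lambda)^2\le C(L+\Lambda^{2-2/k})$.*

**Lemma 4** *Fix $k$ and $\kappa,\gamma>0$. For $T$ large and every integer $2\le N\le T^\kappa$, there is a linear combination $\widehat G$ of $2^kN$ hidden nodes such that*

$$\mathbb E(\widehat G-G)^2\le T^\gamma L^2\ell^k/N$$

*simultaneously for all admissible means, covariances and spike laws.*

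For the lower bounds, we show that large spikes turn the network score into a sum of few functions, each depending on few days. The next lemma controls the nodes that the spikes make linear. Its proof applies the sampling argument of Karger et al. [1995] twice.

**Lemma 5** *Let $\mathcal V$ be a space of symmetric $T\times T$ matrices of dimension at most $n$. For $R$ as in (5), let $\mathcal V_R$ be the subspace of matrices whose rows indexed by $R$ vanish. The expected number of positions $(t,u)$ at which some member of $\mathcal V_R$ is nonzero is at most $4n/\varepsilon^2$.*

We use three published facts.

* **(F1)** [Diakonikolas et al., 2009, Theorem 1.2] Let $p$ have degree at most $d$ on $\{\pm1\}^r$. Flipping a uniform coordinate of a uniform point changes $\mathbb I\{p>0\}$ with probability at most $2r^{-1/2^d}$.
* **(F2)** [Bonami's lemma; O'Donnell, 2014, Chapter 9] A polynomial $p$ of degree at most $d$ in independent uniform signs satisfies $\mathbb Ep^4\le9^d(\mathbb Ep^2)^2$.
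* **(F3)** [Carbery and Wright, 2001] A nonzero polynomial $p$ of degree at most two in independent standard Gaussians satisfies $\mathbb P(|p|\le x(\mathbb Ep^2)^{1/2})\le C\sqrt x$ for all $x>0$.

Unrestricted weights are handled by a relative anti-concentration bound, of the kind used by Kane [2014].

**Lemma 6** *For each $D\ge1$ there is a sequence $\epsilon_D(r)\to0$, as $r\to\infty$, with the following property. Let $F$ have degree at most $D$ on $\{\pm1\}^T$, let $b$ be uniform, and let $B_1,\dots,B_r\subset[T]$ be disjoint. With $s_i^2=\mathbb E[F(b)^2\mid b_t,\ t\notin B_i]$,*

$$\frac1r\sum_{i=1}^r\mathbb P\big(8(D+1)^2F(b)^2<s_i^2\big)\le\epsilon_D(r).$$

Call $f:\mathbb R^T\to\mathbb R$ *$\kappa$-local* if it is a sum of at most $T^\kappa\log^2T$ measurable functions, each depending on at most $2\log^2T$ coordinates. Put $y_t=\langle X_t,\phi\rangle/\sqrt{\lambda_1}$, and let $\mathbb Q_0,\mathbb Q_1$ be the laws of $y$ under $\mathbb P_0,\mathbb P_1$. Thus $\mathbb Q_0=N(0,I_T)$, while $\mathbb Q_1$ adds $\pm\nu$ on a random block of length $\ell$. The following theorem is the core of the lower bound.

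**Theorem 4** *Suppose that $\kappa>0$ and that, for some even $j\ge0$,*

$$0<\beta<a<1,\qquad j\beta<1-a,\qquad(j+2)\beta+\kappa<2+ja.\tag{6}$$

*Let $\ell=\lceil T^a\rceil$, $\nu>0$ and $\ell\nu^2\le T^\beta$. Then, uniformly over $\kappa$-local $f$,*

$$\mathbb Q_0(f>0)+2\,\mathbb Q_1(f\le0)\ge1-o(1).$$

The last lemma shows that the upper and lower bounds meet.

**Lemma 7** *Write $\beta^*=\beta^*(\kappa)$.*

*[i] If $0<\beta<\beta^*$, then (6) holds for some $a$ and some even $j$.*

*[ii] For each $a\in[0,1]$ there is an even $k\in[2,\,2+1/\beta^*]$ with*

$$\max\{1-a,\ 2(1-a)+ka-\kappa\}\le k\beta^*.$$

### A.2 Proofs of Theoretical Results

**Proof of Lemma 1:** [i] We have $\sum_t\mathbf w_t^\top S\mathbf v_t=\operatorname{tr}(AS)$, where $A$ is the symmetric part of $\sum_t\mathbf v_t\mathbf w_t^\top$. The vectors $\mathbf v_t$ span the orthogonal complement of the all-one vector. For $\mathbf a$ in this complement, $S\mathbf a$ is therefore linear in $\tilde{\mathbf x}$, and so is $\mathbf a^\top S\mathbf a$.

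[ii] The average equals $\int_x^\infty N^{-1}\lfloor Ne^{-u}\rfloor\,du$. The error is at most $\int_0^\infty\min\{1/N,e^{-u}\}\,du=(1+\log N)/N$. ∎

**Proof of Lemma 2:** [i] Some chunk has a constant mean $\mu_*$. Put $d_t=\min\{1,\|\mu_t-\mu_*\|^2\}$. Since $\min\{1,\|\mu_t-\mu_u\|^2\}\le2d_t+2d_u$, we have $\sum_td_t\ge\mathcal E/2$. The discarded days contribute at most $K\le\mathcal E/4$. The other days form at most $2K+1$ intervals, each lying in one chunk and having constant mean. One of them contributes at least $\mathcal E/(8K+4)$. Pair its chunk with the constant chunk.

[ii] Suppose first that the data lie in $\mathbb R^p$, and put $\delta=\mu_t-\mu_u$. For $g\sim N(0,2I_p)$ we have $e^{-\|x\|^2}=\mathbb Ee^{i\langle g,x\rangle}$. The characteristic function $\varphi$ of $\zeta_t$ satisfies $|\varphi|\ge1-2\varepsilon$. Hence the squared distance equals

$$
\begin{aligned}
2\,\mathbb E\big[|\varphi(g)|^2e^{-g^\top\Sigma g}(1-\cos\langle g,\delta\rangle)\big]
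&\ge2(1-2\varepsilon)^2\det(I+4\Sigma)^{-1/2}\big(1-e^{-\delta^\top(I+4\Sigma)^{-1}\delta}\big)\\
&\ge2(1-2\varepsilon)^2e^{-2}\big(1-e^{-\|\delta\|^2/5}\big),
\end{aligned}
$$

where we used $\operatorname{tr}\Sigma\le1$. In general, project onto the first $p$ vectors of an orthonormal basis and let $p\to\infty$. The squared distance is a combination of expectations of the bounded kernel, so it converges by dominated convergence. ∎

**Proof of Lemma 3:** The $W_t$ are independent, with $\|W_t\|\le2$ and $\mathbb E\|W_t-\mathbb EW_t\|^2\le2$. The sequence $\mathbb EW_t$ changes at most $K$ times. It follows that $\|\mathbb EV_{J,i}-\mathbb EV_{J,1}\|\le4K$, and that this difference vanishes outside at most $K$ exceptional blocks.

Put $x_J=\|\mathbb EV_{J,1}\|$. The remainders $V_{J,i}-\mathbb EV_{J,1}$ are independent and have bounded second moments. Expanding the product in (2) around $\mathbb EV_{J,1}$ gives $x_J^k$ plus an error of $L_2$ norm at most $C(1+x_J)^{k-1}$. These errors are independent across blocks, and are centred outside the exceptional blocks. Therefore

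$$\mathbb E(G-\Lambda)^2\le C\sum_J(1+x_J)^{2k-2}\le C\big(L+\Lambda^{(2k-2)/k}\big),$$

because $2k-2\ge k$. ∎

**Proof of Lemma 4:** Let $\mathbf d=(\mathbf t,\tau)$, where $\mathbf t$ is a uniform tuple from (3) and $\tau$ is independent and uniform on $\mathcal T_N$. Define

$$\Xi_{\mathbf d}=\sum_{\mathbf u}(-1)^{u_1+\dots+u_k}(\tau-q_{\mathbf t,\mathbf u})_+,$$

and let $\bar\Xi$ be its average over $\mathbf d$. By Lemma 1, $\Xi_{\mathbf d}$ uses $2^k$ hidden nodes, and

$$|\bar\Xi-G/(L\ell^{k/2})|\le2^k(1+\log N)/N.\tag{7}$$

We take $\widehat G=L\ell^{k/2}N^{-1}\sum_{i\le N}\Xi_{\mathbf d_i}$, and choose the $\mathbf d_i$ so that they work for all data laws at once.

Fix a set of at most $K$ change points. The *type* of $(\mathbf t,\mathbf t')$ records which of the equalities $t_i=t_i'$ hold, and which segment contains each of the at most $4k$ days involved. No other coincidences are possible, since $t_i\equiv t_i'\equiv i\pmod k$. There are at most $C$ types. Under any data law with these change points, the joint law of $(q_{\mathbf t,\mathbf u},q_{\mathbf t',\mathbf u'})$ depends on $(\mathbf t,\mathbf t')$ only through its type, because the noise is IID.

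For $x\ge0$, the function $\tau\mapsto(\tau-x)_+$ on $\mathcal T_N$ is a convex combination of such functions with $x\in\mathcal T_N$. Thus, under every data law, the kernel $(\mathbf d,\mathbf d')\mapsto\mathbb E[\Xi_{\mathbf d}\Xi_{\mathbf d'}]$ is a linear combination of the kernels

$$\Psi(\mathbf d,\mathbf d')=\mathbb I\{(\mathbf t,\mathbf t')\text{ has a given type}\}\,(\tau-x)_+(\tau'-x')_+,\qquad x,x'\in\mathcal T_N,$$

with coefficients of total absolute value at most $C$. Over all sets of change points there are at most $CT^KN^2$ such kernels, each bounded by $\log^2N$.

Let $\Psi^\circ$ be $\Psi$ centred in both arguments, and draw the $\mathbf d_i$ independently. Expand the $m$th moment of $\sum_{i\ne i'}\Psi^\circ(\mathbf d_i,\mathbf d_{i'})$, with $m$ even. A term vanishes unless each of its indices occurs at least twice, so the moment is at most $C_m(N\log^2N)^m$. The diagonal terms $\Psi^\circ(\mathbf d_i,\mathbf d_i)$ have total absolute value at most $4N\log^2N$. Markov's inequality with a large fixed $m$ and a union bound give a choice of the $\mathbf d_i$ such that

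$$\Big|\sum_{i,i'}\Psi^\circ(\mathbf d_i,\mathbf d_{i'})\Big|\le NT^{\gamma/2}\quad\text{for every }\Psi.$$

Centring is linear, so under every data law

$$\mathbb E\Big(\frac1N\sum_i\Xi_{\mathbf d_i}-\bar\Xi\Big)^2\le CT^{\gamma/2}/N.$$

Together with (7), this proves the lemma. ∎

**Proof of Lemma 5:** Let $E_1,\dots,E_T$ be subspaces of a space of dimension $d$, and write $E_B=\sum_{t\in B}E_t$. If $B$ contains each index independently with probability $p$, then

$$\mathbb E\sum_t\dim\big((E_t+E_B)/E_B\big)\le d/p.\tag{8}$$

Indeed, let $\Delta_t$ be the dimension gained by adding $E_t$ to $E_{B\cap[t-1]}$. It bounds the $t$th summand and is independent of the event $\{t\in B\}$. Moreover, $\sum_{t\in B}\Delta_t\le d$. Taking expectations gives (8).

Now let $e_{tu}=e_{ut}\in\mathcal V^*$ evaluate the entry $(t,u)$, and let $E_t=\operatorname{span}\{e_{tu}:u\in[T]\}$. A position is counted in the lemma exactly when $e_{tu}\notin E_R$. Write $R=R_1\cup R_2$, where $R_1,R_2$ are independent and have rate $p=1-\sqrt{1-\varepsilon}\ge\varepsilon/2$.

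Let $d_t$ be the dimension of $E_t$ modulo $E_{R_1}$. By (8), $\mathbb E\sum_td_t\le n/p$. Given $R_1$ and $t$, apply (8) with $B=R_2$ to the spans of the individual $e_{tu}$, $u\in[T]$, modulo $E_{R_1}$. Since $e_{tu}\in E_u\subset E_R$ for $u\in R_2$, the conditional expected number of $u$ with $e_{tu}\notin E_R$ is at most $d_t/p$. Summing over $t$ gives $n/p^2\le4n/\varepsilon^2$. ∎

**Proof of Lemma 6:** Put $H=2(D+1)$. Let $p$ have degree at most $D$ on $\{\pm1\}^r$. Call direction $i$ *steep* at $z$ if $|p(z^{\oplus i})|>H|p(z)|$, where $z^{\oplus i}$ is $z$ with coordinate $i$ flipped. Let $\pi_0$ be the probability of this event for uniform $z$ and $i$. We first show that

$$\pi_0^{D+1}\le C_D\,r^{-1/4^D}.\tag{9}$$

Draw $z$ and $i_0,\dots,i_D$ independently and uniformly. By Jensen's inequality, all $D+1$ directions are steep at $z$ with probability at least $\pi_0^{D+1}$. Steepness of a fixed direction is a threshold function of degree at most $2D$. By (F1) and a union bound, the following holds except with probability $C_Dr^{-1/4^D}$: the indices are distinct, and the steepness of each is unchanged by flipping any subset of the others.

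These two events are incompatible. If both held, let $z^*$ be $z$ with all $D+1$ coordinates flipped. Then $p(z^*)\ne0$, and $|p|\le H^{-m}|p(z^*)|$ at each vertex of this subcube at distance $m$ from $z^*$. The alternating sum of $p$ over the subcube would have absolute value at least

$$|p(z^*)|\big(2-(1+1/H)^{D+1}\big)>0.$$

But that sum is zero because $\deg p\le D$. This proves (9).

Now take independent uniform $b',b''\in\{\pm1\}^T$. Define $p(z)$ by evaluating $F$ at the point that follows $b''$ on the sets $B_i$ with $z_i=-1$, and follows $b'$ elsewhere. Then $\deg p\le D$. Let $b^{(i)}$ denote $b$ with the coordinates in $B_i$ resampled. Averaging the bound on $\pi_0$ over $b',b''$ shows that

$$\frac1r\sum_i\mathbb P\big(|F(b^{(i)})|>H|F(b)|\big)\le\big(C_Dr^{-1/4^D}\big)^{1/(D+1)}.$$

By (F2) and the Paley–Zygmund inequality, $\mathbb P(F(b^{(i)})^2\ge s_i^2/2\mid b)\ge9^{-D}/4$. Hence

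$$\mathbb P\big(2H^2F(b)^2<s_i^2\big)\le4\cdot9^D\,\mathbb P\big(|F(b^{(i)})|>H|F(b)|\big),$$

and the lemma follows. ∎

**Proof of Theorem 4:** Choose $\alpha>0$ so small that (6) also holds with $\beta'=\beta+3\alpha$ in place of $\beta$. Put

$$L=\lfloor T/\ell\rfloor,\qquad\pi=T^{-\alpha},\qquad\omega=2\nu\log T,\qquad\theta=\omega/\pi.$$

For large $T$ we have $\theta^2\le T^{\beta'}/\ell\to0$.

*Step 1: representation by signs.* Conditioning every coordinate on $[-\log T,\log T]$ changes each Gaussian component of $\mathbb Q_0$ and $\mathbb Q_1$ by $o(1)$ in total variation. Let $\mathsf n$ be the conditioned $N(0,1)$ law, and put $C_\nu=\int\cosh(\nu y)\,d\mathsf n$. With respect to $\mathsf n$, the conditioned $N(\pm\nu,1)$ law has density

$$\frac{e^{\pm\nu y}}{C_\nu}=1\pm\omega g_1(y)+\omega^2g_2(y),\qquad g_1=\frac{\sinh(\nu y)}{\omega C_\nu},\quad g_2=\frac{\cosh(\nu y)-C_\nu}{\omega^2C_\nu}.$$

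For large $T$, both $g_1$ and $g_2$ have mean zero and absolute value at most one.

Independently for each $t$, draw a label $\chi_t\in\{0,1,2\}$ with probabilities $1-2\pi,\pi,\pi$. If $\chi_t=0$, draw one value $y_t(1)=y_t(-1)$ from $\mathsf n$. Otherwise, draw $y_t(1)$ and $y_t(-1)$ with densities $1+g_{\chi_t}$ and $1-g_{\chi_t}$. Define

$$F(b)=f\big(y_1(b_1),\dots,y_T(b_T)\big),\qquad b\in\{\pm1\}^T.$$

Independently draw a uniform $b$ and a uniform block $J$. Given all this, draw independent Bernoulli variables $e_t$, with mean $\omega^{\chi_t}/\pi\le\theta^{\chi_t}$ if $t\in J$ and $\chi_t\neq0$, and mean zero otherwise. Put

$$b_t^\pm=(1-e_t)b_t+e_t(\pm1)^{\chi_t}.$$

The variables $y_t(b_t)$ are IID with law $\mathsf n$. Given $J$, the variables $y_t(b_t^\pm)$ are independent for either choice of sign. Their density is $1\pm\omega g_1+\omega^2g_2$ on $J$ and $1$ elsewhere. It therefore suffices to prove

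$$\mathbb P(F(b)>0)+\mathbb P(F(b^+)\le0)+\mathbb P(F(b^-)\le0)\ge1-o(1).\tag{10}$$

*Step 2: bounded degree.* The labels act as a random restriction in the sense of Furst et al. [1984]. Let $D=\lceil\kappa/\alpha\rceil$. The probability that some summand of $f$ involves more than $D$ coordinates with nonzero label is at most

$$T^\kappa\log^2T\,(4\pi\log^2T)^{D+1}=o(1).$$

Fix labels outside this event, and fix the values $y_t(\pm1)$. Then $F$ is a multilinear polynomial of degree at most $D$. Let $\mathcal U$ be the family of nonempty sets $U$ whose mixed derivative $\partial_UF$ is not identically zero. Its members contain only coordinates with nonzero label, and $|\mathcal U|\le2^DT^\kappa\log^2T$.

*Step 3: a second difference.* Fix an integer $r$. Form $r$ disjoint groups of $\lfloor L/r\rfloor$ blocks each, with unions $B_1,\dots,B_r$. At a cost of at most $r/L=o(1)$, we may generate $J$ by choosing a uniform $i\in[r]$ and then a uniform block in $B_i$. Constants below may depend on $r$ and $D$.

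Condition on $i$ and on $b$ outside $B_i$. Write $F=\sum_{A\subset B_i}\widehat F(A)\prod_{t\in A}b_t$, so that $\sum_A\widehat F(A)^2=s_i^2$. Put $\iota_J=\sum_{A\cap J\ne\emptyset}\widehat F(A)^2$. Each monomial meets at most $D$ blocks, so

$$\mathbb E_J\,\iota_J\le Cs_i^2/L.\tag{11}$$

Let $b_t^\circ=(1-e_t)b_t$ and $w(U)=\sum_{t\in U}\chi_t$. Expand $F(b^\pm)$ around $b^\circ$. The terms with odd $w(U)$ cancel in the sum, which gives

$$
\begin{aligned}
\Delta&:=F(b^+)+F(b^-)-2F(b)\\
&=2\big(F(b^\circ)-F(b)\big)+2\sum_{\substack{U\in\mathcal U,\ U\subset J\\ w(U)\text{ even}}}\Big(\prod_{t\in U}e_t\Big)\partial_UF(b^\circ).
\end{aligned}
$$

Given $J$ and $(e_t)$, orthogonality of the monomials yields

$$\mathbb E_b|F(b^\circ)-F(b)|\le\sqrt{\iota_J},\qquad\mathbb E_b|\partial_UF(b^\circ)|\le\Big(\sum_{A\supset U}\widehat F(A)^2\Big)^{1/2}.$$

The squares of the last bounds, summed over nonempty $U\subset J$, total at most $2^D\iota_J$. Also $\mathbb E\prod_{t\in U}e_t\le\theta^{w(U)}$.

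Let $N_{J,w}$ count the sets $U\in\mathcal U$ with $U\subset J$ and $w(U)=w$. Applying the Cauchy–Schwarz inequality over $U$ and then over $J$, and using (11), we obtain

$$\mathbb E|\Delta|\le\frac{Cs_i}{\sqrt L}\Big(1+\sum_{w=2,4,\dots,2D}\theta^w\sqrt{\mathbb E_JN_{J,w}}\Big).\tag{12}$$

We have both $N_{J,w}\le\ell^w$ and $\mathbb E_JN_{J,w}\le C|\mathcal U|/L$. Using the first bound for $w\le j$ and the second for $w\ge j+2$ gives

$$\frac{\theta^{2w}\,\mathbb E_JN_{J,w}}{L}\le\begin{cases}C\,T^{j\beta'-(1-a)},&w\le j,\\[2pt] C\,T^{(j+2)\beta'+\kappa-2-ja}\log^2T,&w\ge j+2.\end{cases}$$

Both expressions tend to zero by (6). The conditional expectation in (12) is thus at most $o(1)\,s_i$, uniformly in everything we have fixed.

*Step 4: conclusion.* By Markov's inequality and Lemma 6, $|\Delta|\le|F(b)|$ with probability at least $1-\epsilon_D(r)-o(1)$. This includes the case $s_i=0$, in which $\Delta=0$. On this event, $F(b)\le0$ implies

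$$F(b^+)+F(b^-)\le2F(b)+|F(b)|\le0.$$

So at least one of the three events in (10) occurs. Letting $T\to\infty$ and then $r\to\infty$ proves (10). ∎

**Proof of Lemma 7:** [i] Let $j$ attain the maximum defining $\beta^*$, and put $a^*=1-j\beta^*$. Then $(j+2)\beta^*+\kappa=2+ja^*$. The inequality $a^*\ge\beta^*$ is equivalent to $\kappa(j+1)\ge2j$. This is trivial for $j=0$. For $j\ge2$ it is a rearrangement of

$$\frac{j+2-\kappa}{j^2+j+2}\ge\frac{2-\kappa}{2},$$

which holds by maximality. Hence every $a<a^*$ sufficiently close to $a^*$ satisfies (6).

[ii] Let $k\ge2$ be the least even integer with $k\beta^*\ge1-a$, and put $j=k-2$. Then $a\le1-j\beta^*$, so $k\le2+1/\beta^*$. Moreover,

$$2(1-a)+ka-\kappa=2+ja-\kappa\le(j+2-\kappa)-j^2\beta^*\le(j+2)\beta^*.\qquad∎$$

**Proof of Theorem 1[i]:** Since $\beta^*$ is continuous, we may increase $\kappa$ slightly and assume $n\le T^\kappa$. Choose $\beta_1\in(\beta,\beta^*(\kappa))$, and take $a$ from Lemma 7[i] applied to $\beta_1$. Set $\ell=\lceil T^a\rceil$ and $\ell\nu^2=T^{\beta_1}$. For large $T$, every mean in the mixture $\mathbb P_1$ has at most two change points and energy at least $T^\beta$.

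Fix $h\in\mathcal H_{1,n}$. By Lemma 1, its preactivations are $p_i=\operatorname{tr}(A_iS)+b_i$ with $A_i$ symmetric. Let $z_t=\langle Z_t,\psi\rangle$, and let $S^\perp$ be the Gram matrix of the components orthogonal to $\phi$ and $\psi$. For symmetric $A$,

$$\operatorname{tr}(AS)=\lambda_1y^\top Ay+\operatorname{tr}(AS^\perp)+(z+M\eta)^\top A(z+M\eta).\tag{13}$$

The collection $\mathcal W=(R,\eta,z,S^\perp)$ is independent of $y$ and has the same law under $\mathbb P_0$ and $\mathbb P_1$.

Call $A$ *hit* if it has a nonzero row indexed by $R$. For each fixed $A$, almost surely on the event that it is hit, we have $A\eta\ne0$ and hence $\eta^\top Az\ne0$. In that case (13) tends to $+\infty$ or $-\infty$ as $M\to\infty$, with a sign determined by $\mathcal W$ alone. If $A$ is not hit, (13) does not depend on $M$. We apply this to the finitely many matrices $A_i$ and $A_I=\sum_{i\in I}c_iA_i$, $I\subset[n]$.

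Let $I=I(\mathcal W)$ be the set of hit nodes with $p_i\to+\infty$. For every $y$ and all sufficiently large $M$, the score in (4) minus the threshold equals

$$\operatorname{tr}(A_IS)+\sum_{i\in I}c_ib_i+\sum_{i:\ A_i\text{ not hit}}c_i(p_i)_+-\lambda.\tag{14}$$

If $A_I$ is hit, the limiting decision does not depend on $y$, and we let $f_{\mathcal W}$ be the corresponding constant $\pm1$. Otherwise we let $f_{\mathcal W}(y)$ be (14). In both cases, $h\to\mathbb I\{f_{\mathcal W}(y)>0\}$ as $M\to\infty$.

We claim that $f_{\mathcal W}$ is $\kappa$-local with probability $1-o(1)$, uniformly in $h$. Except with probability $n(1-\varepsilon)^{\log^2T}=o(1)$, every $A_i$ with more than $\log^2T$ nonzero rows is hit. Each term of the last sum in (14) then depends on at most $\log^2T$ coordinates of $y$. If $A_I$ is not hit, it belongs to $\mathcal V_R$, where $\mathcal V=\operatorname{span}\{A_1,\dots,A_n\}$. By Lemma 5 and Markov's inequality, with probability $1-O(1/\log T)$ every member of $\mathcal V_R$ has at most $n\log T$ nonzero entries. Then $y^\top A_Iy$ is a sum of at most $n\log T$ functions of at most two coordinates. This proves the claim.

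By dominated convergence and Theorem 4,

$$
\begin{aligned}
2\mathcal R(h,T^\beta)&\ge\lim_{M\to\infty}\big[\mathbb P_0(h=1)+2\,\mathbb P_1(h=0)\big]\\
&=\mathbb E_{\mathcal W}\big[\mathbb Q_0(f_{\mathcal W}>0)+2\,\mathbb Q_1(f_{\mathcal W}\le0)\big]\ge1-o(1),
\end{aligned}
$$

uniformly in $h$. ∎

**Proof of Theorem 1[ii]:** Choose $0<\gamma<\kappa$ with $3\gamma\le\beta-\beta^*$, and put $N=\lceil T^{\kappa-\gamma}\rceil$. Consider the statistics $G$ for all pairs of chunks, all even $k\in[2,2+1/\beta^*]$ and all admissible $\ell$. There are $O(\log T)$ of them. For each, take $\widehat G$ from Lemma 4 and put $s_G=\sqrt L+L\ell^{k/2}/\sqrt N$. Define

$$h=\mathbb I\Big\{\sum_G\widehat G/s_G>T^{2\gamma}\Big\}.$$

This network has $O(N\log T)\le n$ hidden nodes for large $T$.

By Lemmas 3 and 4, the $L_2$ norm of $\widehat G-\Lambda$ is at most $C(T^{\gamma/2}s_G+\Lambda^{1-1/k})$. Chebyshev's inequality and a union bound show that, with probability $1-O(1/\log T)$, every $G$ satisfies

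$$|\widehat G-\Lambda|\le C\log T\,\big(T^{\gamma/2}s_G+\Lambda^{1-1/k}\big)\le\Lambda/2+T^\gamma s_G.$$

The last step uses Young's inequality and $s_G\ge1$. We work on this event.

Under the null every $\Lambda$ is zero, so the score is $O(T^\gamma\log T)$ and $h=0$. In general every $\Lambda$ is nonnegative, so the score is at least

$$\max_G\frac{\Lambda}{2s_G}-O(T^\gamma\log T).$$

Suppose $\mathcal E(\mu)\ge T^\beta$. Take the pair of chunks and the interval $I$ from Lemma 2[i], and write $|I|=T^a$. Note that $|I|\ge cT^\beta$. Take $k$ from Lemma 7[ii], and the power of two $\ell$ with $2k\ell\le|I|<4k\ell$. Then $I$ contains a whole block, so Lemma 2 gives $\Lambda\ge cT^{k\beta/2}$. On the other hand,

$$s_G^2\le C\big(T^{1-a}+T^{2(1-a)+ka-\kappa+\gamma}\big)\le CT^{k\beta^*+\gamma}.$$

Hence $\Lambda/s_G\ge cT^{5\gamma/2}$, and $h=1$ for large $T$. ∎

**Proof of Theorem 2:** [i] For each pair of chunks and each power of two $\ell\le T'$, cut $[T']$ into consecutive blocks $J$ of length $\ell$. Put

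$$Q_J=\Big\|\ell^{-1/2}\sum_{t\in J}W_t\Big\|^2.$$

There are $O(T)$ such statistics. The variable $\|\ell^{-1/2}\sum_{t\in J}(W_t-\mathbb EW_t)\|$ has mean at most $\sqrt2$, and changing one $W_t$ alters it by at most $4/\sqrt\ell$. By the bounded differences inequality, it exceeds $\sqrt2+4\sqrt{\log T}$ with probability at most $T^{-2}$.

Consequently, with probability $1-O(1/T)$, all $Q_J$ are $O(\log T)$ under the null. Under an alternative with $\mathcal E\ge C\log T$ and $C$ large, Lemma 2 provides a block with $\|\ell^{-1/2}\sum_{t\in J}\mathbb EW_t\|^2\ge c\,\mathcal E$. With the same probability, $Q_J\ge c\,\mathcal E/4$ for that block.

Each $Q_J$ is a linear combination of the values $e^{-\|X_t-X_u\|^2}$, with coefficients of total absolute value at most $4\ell$. By Lemma 1 with $N=T$, a first layer of at most $T^3$ nodes yields approximations $\widehat Q_J$ with $|\widehat Q_J-Q_J|\le4(1+\log T)$. Take

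$$h=\mathbb I\Big\{\sum_J(\widehat Q_J-C_1\log T)_+>1\Big\},$$

choosing first $C_1$ and then $C$ sufficiently large.

[ii] Repeat the argument with $W_t=X_{t,0}-X_{t,1}$, using Gaussian concentration in place of bounded differences. By Lemma 1, $Q_J$ is now linear in $\tilde{\mathbf x}$, so the first layer is not needed.

[iii] Take no spikes, $\ell=\lceil\sqrt T\rceil$ and $\ell\nu^2=\frac14\log T$. The chi-squared divergence of $\mathbb P_1$ from $\mathbb P_0$ is

$$\frac{\cosh(\ell\nu^2)-1}{\lfloor T/\ell\rfloor}=O(T^{-1/4}).$$

For large $T$, every mean in the mixture has energy at least $(\lambda_1/5)\log T$. ∎

**Proof of Theorem 3:** Under $\mathbb P_1$ the energy is asymptotic to $\lambda_1\log^2T$, so the last assertion follows from Theorem 2[i]. Constant classifiers belong to $\mathcal H_{1,n}$, so only the lower bound remains.

Use the notation of (13). Let $B_i$ index the $\lfloor\log^2T\rfloor$ rows of $A_i$ with the largest Euclidean norms, and let $\alpha_i$ be the smallest of these norms. Let $A_i'$ agree with $A_i$ on $B_i\times B_i$ and vanish elsewhere. By symmetry, every entry of $A_i-A_i'$ has absolute value at most $\alpha_i$. Define

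$$p_i'=p_i-\lambda_1y^\top(A_i-A_i')y,\qquad f_{\mathcal W}(y)=\sum_ic_i\,\mathbb I\{p_i'>0\}\,p_i-\lambda.$$

Given $\mathcal W$, the variable $p_i'$ depends only on the coordinates of $y$ in $B_i$. Expanding each $p_i$ into its at most $T^2+1$ monomials shows that $f_{\mathcal W}$ is $(\kappa+2)$-local.

We show that $h=\mathbb I\{f_{\mathcal W}(y)>0\}$ with probability $1-o(1)$ under both $\mathbb P_0$ and $\mathbb P_1$. With probability $1-o(1)$, the set $R$ meets every $B_i$ and $\|y\|^2\le2T$. Condition on such $R$ and $y$, and on $S^\perp$. Then $|p_i-p_i'|\le2\alpha_iT^2$, and we need only consider nodes with $\alpha_i>0$.

The coordinates of $z+M\eta$ are independent centred Gaussians with variances $\sigma_t^2=\lambda_2+M^2\,\mathbb I\{t\in R\}$. Therefore

$$\operatorname{Var}(p_i)=2\sum_{t,u}(A_i)_{tu}^2\sigma_t^2\sigma_u^2\ge2\lambda_2M^2\alpha_i^2.$$

By (F3),

$$\mathbb P(|p_i|\le2\alpha_iT^2)\le C(T^2/M)^{1/2}\le CT^{-\kappa-1/2}.$$

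A union bound over the nodes shows that, with probability $1-o(1)$, each $p_i$ has the same sign as $p_i'$. On this event $h=\mathbb I\{f_{\mathcal W}(y)>0\}$.

Finally, apply Theorem 4 given $\mathcal W$, with $\kappa+2$ in place of $\kappa$. Condition (6) holds with $a=1/2$, any even $j\ge2\kappa+2$ and a sufficiently small $\beta>0$. Also $\ell\nu^2=\log^2T\le T^\beta$ for large $T$. Uniformly in $h$, we obtain

$$\mathbb P(h\ne Y)=\tfrac13\big[\mathbb P_0(h=1)+2\,\mathbb P_1(h=0)\big]\ge\tfrac13-o(1).\qquad∎$$
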